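# Voluntary Participation in Security Games: Where It Fails, and by How Much

Claude

*Autonomous unpublished manuscript*

## Abstract

In a security game, a user who stays out of an incentive mechanism still benefits from the investments of those who join. Naghizadeh and Liu showed by example that no tax-based mechanism guarantees social optimality, voluntary participation, and weak budget balance in all such games. We determine the extent of this impossibility for complete-information games with nonnegative, strictly convex costs. The three requirements can be met in every game on a directed network if and only if each component is an in-tree or a pair of mutually dependent users. We then ask only that the mechanism come within a factor $\alpha$ of the best cost attainable by its participants, whoever they are. For deterministic mechanisms, the best factor is $1$, $2$, or $\infty$, and we identify it for every network. On any undirected network in which some user has two neighbors, no finite factor is possible, even with partial participation and a subsidy of any fixed fraction $\sigma<1$ of the optimal social cost. In contrast, a designer who knows the game and can commit to a lottery achieves the factor $2-1/N$ on every network of $N$ users. This is optimal on the complete network for every $N\ge3$.

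## 1. Introduction

Investments in security protect more than the investor. A well-defended system is less likely to spread an attack, and its neighbors enjoy this benefit without paying for it. A designer can correct the resulting under-investment through taxes and rewards. Ideally, such a mechanism attains *social optimality* (SO), secures *voluntary participation* (VP), and maintains *weak budget balance* (BB).

These goals conflict because security is non-excludable. A user who opts out pays no tax, while the remaining users continue to protect themselves, and hence the outlier too. Naghizadeh and Liu [1] model this situation by the *exit equilibrium*, in which the outlier and the remaining group best-respond to each other. Using a star topology and a weakest-link game, they prove that no mechanism guarantees SO, VP, and BB in all security games.

Their result leaves two questions open. If the designer knows the network, on which networks does the impossibility persist? And does it disappear if the requirements need only hold approximately? The second question has force because the impossibility relies on the remaining users acting optimally after an exit. By accepting some loss, they might make the exit unattractive.

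We answer both questions for complete-information games with nonnegative, strictly convex costs. Our approximate mechanisms must be near-optimal for every set of participants, and may receive a subsidy equal to a fraction $\sigma\in[0,1)$ of the optimal social cost. Our findings are as follows.

1. **The networks.** SO, VP, and BB are compatible in every game on a directed network exactly when each component is an in-tree or a mutual pair (Theorem 1).
2. **A stronger impossibility.** On every undirected network in which some user has two neighbors, deterministic mechanisms fail even if SO and VP are both relaxed by arbitrary factors, $\sigma$ is arbitrarily close to $1$, and users may be left out (Theorem 2). The impossibility theorem of [1] is the case of no relaxation, no subsidy, and full participation.
3. **The exact deterministic factor.** Relative to the best cost attainable by the participants, the optimal factor is $1$, $2-\sigma$, or $\infty$, depending on the network. It is finite exactly on acyclic networks (Theorem 3).
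4. **The exact randomized factor.** Lotteries achieve the factor $1+(1-\sigma)(1-1/N)$ on every network. No smaller factor is possible on the complete network with $N\ge3$ users (Theorem 4).

The negative results are worst-case statements over the games on a network. The positive results assume that the designer knows the game and can commit to its response to an exit.

Section 2 presents the model. Section 3 characterizes the networks, and Sections 4 and 5 treat deterministic and randomized approximation. Section 6 discusses related work, and Section 7 concludes.

## 2. Security games on networks: Model and Preliminaries

### 2.1 Model

A *network* is a directed graph $D$ without loops on the users $\mathcal N=\{1,\dots,N\}$, where $N\ge2$. An arc $j\to i$ allows the investment of $j$ to affect the risk of $i$. An undirected edge stands for two opposite arcs. Let $I_i=\{i\}\cup\{j:j\to i\}$.

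As in [1], user $i$ invests $x_i\ge0$ and incurs the cost
$$g_i(x)=f_i(x)+h_i(x_i).$$
The risk $f_i\ge0$ is continuous, convex, and non-increasing, and depends only on $(x_j)_{j\in I_i}$. The investment cost $h_i\ge0$ is continuous, convex, and strictly increasing. The game is *regular* if each $f_i$ is strictly convex and strictly decreasing in $(x_j)_{j\in I_i}$. In a regular game, every arc carries a real externality.

We write $G_S=\sum_{i\in S}g_i$, $G=G_{\mathcal N}$, and $G^*=\min G$. We abbreviate $\mathcal N\setminus\{i\}$ to $-i$, and $\max\{y,0\}$ to $y_+$.

Suppose that the set of participants is $S$. Let $X_S$ be the set of profiles at which every user outside $S$ best-responds. An *$S$-equilibrium* is a profile in $X_S$ at which the members of $S$ jointly minimize $G_S$, given the other investments. The cases $S=\emptyset$, $S=-i$, and $S=\mathcal N$ give the Nash equilibria, the exit equilibria of [1], and the social optima.

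Since risks are non-increasing, every individual or joint best response satisfies $h_j(x_j)\le G(0)$. Best responses thus lie in a fixed compact box, and $S$-equilibria exist by Kakutani's theorem. We use two benchmarks for the participants' cost:
$$L(S)=\min_{x\in X_S}G_S(x),\qquad U(S)=\max\{G_S(x):x\text{ is an }S\text{-equilibrium}\}.$$
Both are attained, by compactness. They satisfy $L(S)\le U(S)$ and $L(\mathcal N)=U(\mathcal N)=G^*$.

### 2.2 Mechanisms

We describe a mechanism by its outcomes, so our negative results apply to any message space. For each set $S$ of participants, a mechanism specifies a profile $x^S\in X_S$ and taxes $t_i^S$ for $i\in S$. Taxes are added to costs, and outsiders pay none. In a *randomized* mechanism, $x^S$ is drawn publicly, after the participation decisions and before the investments.

For $\alpha\ge1$, we call a mechanism

- *exact* if it is deterministic and every $x^S$ is an $S$-equilibrium;
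- *$\alpha$-optimal* if $\mathbb E\,G_S(x^S)\le\alpha L(S)$ for all $S$;
- *weakly $\alpha$-optimal* if $\mathbb E\,G_S(x^S)\le\alpha U(S)$ for all $S$.

Exact mechanisms are those studied in [1]. Both exact and $\alpha$-optimal mechanisms are weakly $\alpha$-optimal.

We call $\mathbb E\,g_i(x^{-i})$ the *exit cost* of user $i$. For $\sigma\in[0,1)$, a mechanism is *$\sigma$-viable* if
$$\mathbb E\,g_i(x^{\mathcal N})+t_i^{\mathcal N}\le\mathbb E\,g_i(x^{-i})\quad\text{for all }i,\qquad\text{and}\qquad\sum_it_i^{\mathcal N}\ge-\sigma G^*.$$
Thus $0$-viability is the conjunction of VP and BB. The following accounting argument is the one used in [1]; see also [9].

**Lemma 1.** *Every $\sigma$-viable mechanism satisfies*
$$\sum_i\mathbb E\,g_i(x^{-i})\ge(1-\sigma)G^*.\tag{1}$$
*Conversely, if (1) holds and $x^{\mathcal N}$ is socially optimal, then suitable taxes make the mechanism $\sigma$-viable.*

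*Proof.* For necessity, sum the participation constraints and use $G\ge G^*$. For sufficiency, set $t_i^{\mathcal N}=\mathbb E\,g_i(x^{-i})-g_i(x^{\mathcal N})$, and levy no taxes when $S\ne\mathcal N$. ∎

### 2.3 From small examples to regular games

Our counter-examples are mostly piecewise linear games on subnetworks of $D$. We turn them into regular games on $D$ in two steps.

First, we give every additional user the cost $g_i=x_i$. These users interact with nobody and have cost zero whenever they optimize. Hence $G^*$, the benchmarks, and our upper bounds on outsiders' costs are unaffected.

Second, we add $\delta\sum_{j\in I_i}\exp(-x_j)$ to each $f_i$, where $\delta>0$. The resulting game is regular on $D$, and we mark its quantities by $\delta$.

**Lemma 2.** *Fix one of the three optimality requirements, and fix whether randomization is allowed. For $i\notin S$, let $\bar e(S,i)$ be the supremum of $\mathbb E\,g_i(x^S)$ over the permitted outcomes $x^S$. As $\delta\to0$:*

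*(a) $G^*_\delta\to G^*$, and $\liminf\inf_{X_S^\delta}G^\delta\ge\inf_{X_S}G$.*

*(b) $\limsup\bar e^{\,\delta}(S,i)\le\bar e(S,i)$. If the requirement is $\alpha$-optimality, we assume here that $S=-i$ and that user $i$ always has a unique best response.*

The proof is in the Appendix. By Lemmas 1 and 2, to rule out $\sigma$-viable mechanisms for some regular game on $D$, it suffices to give a game on a subnetwork with
$$\sum_i\bar e(-i,i)<(1-\sigma)G^*.\tag{2}$$

## 3. An impossibility result on general networks

An *in-tree* is a tree whose arcs all point toward one root; a single user is an in-tree. A *mutual pair* consists of two users with an arc in each direction. Components are taken without regard to the direction of arcs.

**Theorem 1.** *Every regular game on $D$ admits an exact, $0$-viable mechanism if and only if each component of $D$ is an in-tree or a mutual pair.*

### 3.1 The positive instances

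Components do not interact, so it suffices to verify (1) with $\sigma=0$ within each one.

In a mutual pair, a Nash equilibrium $x^0$ is an exit equilibrium for either user. Selecting it for both gives total exit cost $G(x^0)\ge G^*$.

For an in-tree, we adapt the downstream incremental distribution of Ambec and Sprumont [10]. Let $T_i$ consist of $i$ and all users with a directed path to $i$, and let $V_i=\min G_{T_i}$. Suppose that $i$ exits and that $j\to i$. Costs in $T_j$ depend only on investments in $T_j$, and these investments affect no other participant. Hence $G_{T_j}(x^{-i})=V_j$, and
$$g_i(x^{-i})=G_{T_i}(x^{-i})-\sum_{j\to i}V_j\ \ge\ V_i-\sum_{j\to i}V_j.$$
Summed over $i$, the right side telescopes to $V_{\rm root}=G^*$. This proves sufficiency.

For necessity, consider any other component. If some user has two outgoing arcs, the component contains a *fork*. Otherwise it contains a directed cycle, since a connected acyclic network with out-degrees at most one is an in-tree. If the cycle has length two, it has no outgoing arc, so some third user has an arc into it. It remains to establish (2), with $\sigma=0$, for three subnetworks.

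### 3.2 Counter-example I: the fork

Let $1\to2$ and $1\to3$. Take $g_1=x_1$ and $g_j=x_j+2(1-x_1)_+$ for $j=2,3$, so that $G^*=1$. User 1 has exit cost zero. If user 2 or 3 exits, the participants choose $x_1=1$, and the outlier again has cost zero.

### 3.3 Counter-example II: a pair with an incoming arc

Let $1\leftrightarrow2$ and $3\to2$. With $r=\max\{0,\,5-x_1-x_2,\,2-x_3\}$, take
$$g_1=x_1+3(4-x_1-x_2)_+,\qquad g_2=x_2+3r,\qquad g_3=x_3.$$
Since $x_2\ge5-x_1-r$ and $x_3\ge2-r$, we have $g_2+g_3\ge7-x_1+r$. In particular, $G^*\ge7$.

If user 1 exits, then $x_1=(4-x_2)_+$. The participants can attain the cost $7-x_1$ with $(x_2,x_3)=(5-x_1,2)$, so their best response has $r=0$. Thus $x_1+x_2\ge5$, which forces $x_1=0$ and $g_1=0$.

If user 2 exits, then $x_3=0$, $x_1=(4-x_2)_+$, and $x_2=(3-x_1)_+$. The only solution is $(4,0,0)$, where $g_2=6$. User 3 has exit cost zero. The total is $6<G^*$.

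### 3.4 Counter-example III: longer cycles

Consider a directed cycle of length $k\ge3$, with indices modulo $k$. Let $a=1+1/k$ and $g_i=x_i+f(x_{i-1},x_i)$, where
$$f(u,y)=\max\{0,\ a(k-u),\ a(k-1-y),\ P(u,y)\},$$
$$P(u,y)=a(k-1)+2k(1-u)-\Big(1-\frac1{2k}\Big)y.$$
Since $f(u,y)\ge k-u$, we have $G^*\ge k^2$.

By symmetry, consider an exit equilibrium for user $k$. We claim that $x_{k-1}\ge1$. Each exit cost is then at most $f(1,0)=k-1/k$, so the total is at most $k^2-1<G^*$.

Suppose that $x_{k-1}<1$. When $u<1$, the third term of $f$ is smaller than the second, and the other terms fall in $y$ at a rate below $1$. The outlier therefore chooses $x_k=0$.

Let $J=\{j:1\le j\le k-1,\ x_j<k-j\}$, and raise the investment of every $j\in J$ by a small $\varepsilon>0$. Participants outside $J$ are not harmed. Those in $J$ are affected as follows.

- If $j=1$, then $x_1<k-1$ and $P(0,x_1)>ak$. Only $P$ attains the maximum, so $g_1$ rises by $\varepsilon/(2k)$.
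- If $j\ge2$ and $j-1\in J$, then $f>0$, and each non-constant term falls by at least $a\varepsilon$. So $g_j$ falls by at least $\varepsilon/k$.
- If $j\ge2$ and $j-1\notin J$, then $u=x_{j-1}>x_j+1\ge1$. Hence $a(k-1-x_j)>a(k-u)\ge P(u,x_j)$. The third term is also positive, so it alone attains the maximum, and $g_j$ falls by $\varepsilon/k$.

Since $J$ contains $k-1\ge2$, the participants' total cost strictly falls. This contradiction proves the claim and completes the proof of Theorem 1. ∎

## 4. Approximate optimality: deterministic mechanisms

### 4.1 An impossibility of approximation

We now relax all three requirements, and also let the designer settle for a subset of the users.

**Theorem 2.** *Let $D$ contain arcs $2\leftrightarrow1\leftrightarrow3$; for instance, let $D$ be any undirected network in which some user has two neighbors. For every $\alpha\ge1$ and $\sigma\in[0,1)$, there is a regular game on $D$ in which no deterministic, weakly $\alpha$-optimal mechanism has a set $S$ satisfying all of the following:*

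*(a) $G(x^S)\le\alpha G^*$;*

*(b) $g_i(x^S)+t_i^S\le\alpha\,g_i(x^{S\setminus\{i\}})$ for all $i\in S$;*

*(c) $\sum_{i\in S}t_i^S\ge-\sigma G^*$.*

The range of $\sigma$ cannot be enlarged: with $\sigma=1$, the designer can refund every user's cost at the social optimum. By Theorem 1, the class of undirected networks cannot be enlarged either.

*Proof.* Let $K\ge\max\{8,\alpha\}$. For the center $1$ and the leaves $j=2,3$, take
$$g_1=x_1+K^6\big[(1-x_2)_++(1-x_3)_+\big],$$
$$g_j=\frac{x_j}K+K^3\max\{0,\ 1-x_1,\ 1-K^{-5}-x_j\}+K^{11}(1-x_1-x_j)_+.$$
We always have $g_1+g_2+g_3\ge x_1+K^3(1-x_1)_+\ge1$. The profile $(1,1,1)$ gives $G^*\le1+2/K$.

The center's best response is zero. A leaf's cost strictly decreases in $x_j$ while $x_j<1-x_1$ or $x_j<1-K^{-5}-(1-x_1)_+$, and strictly increases afterwards. A best-responding leaf therefore has
$$1-x_j=\min\{x_1,\ (1-x_1)_++K^{-5}\},\qquad g_j\le\frac1K+K^3(1-x_1)_+.\tag{3}$$

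*The cost of leaving a user out.* If $x_1\le1/2$, then $G\ge K^3/2\ge K$. If $x_1>1/2$ and a leaf $j$ best-responds, then $1-x_j\ge K^{-5}$ by (3), so $g_1\ge K$. Hence $G\ge K$ whenever one of the three users is an outsider.

*Exit of the center.* Here $x_1=0$, and the leaves' optimal choice is $x_2=x_3=1$. So $U(-1)=2(K^3+1/K)\le4K^3$. Weak $\alpha$-optimality gives $K^{11}\sum_{j=2,3}(1-x_j)_+\le4K^4$, and hence $g_1\le4/K$.

*Exit of a leaf.* Suppose that user 2 exits. The participants' cost is at least
$$K^6(1-x_2)_++\big[x_1+K^3(1-x_1)_+\big]+\big[x_3/K+K^6(1-x_3)_+\big].$$
The brackets are uniquely minimized at $x_1=x_3=1$, where the bound is attained. By (3), the only exit equilibrium has $x_2=1-K^{-5}$, so $U(-2)=K+1+1/K\le2K$.

Weak $\alpha$-optimality thus gives $g_1+g_3\le2K^2$. From $g_3$ we obtain $(1-x_1)_+\le2/K\le1/4$, so the minimum in (3) equals its second term. From $g_1$ we then obtain
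$$K^6(1-x_1)_+\le K^6(1-x_2)\le2K^2.$$
By (3), $g_2\le3/K$. The same holds for user 3, so the exit costs total at most $10/K$.

Now extend the game to $D$ and apply Lemma 2. For small $\delta$, the regular game has $G^*\le1+3/K$ and the following properties.

- If $S\not\supseteq\{1,2,3\}$, then $G(x^S)\ge K-1$.
- If $S\supseteq\{1,2,3\}$, then $G_S(x^S)\ge1$ and $\sum_{i\in S}g_i(x^{S\setminus\{i\}})\le11/K$.

For large $K$, the first case violates (a). In the second case, summing (b) gives $\sum_{i\in S}t_i^S\le-1+11\alpha/K$, which violates (c) for large $K$. ∎

**Intuitive explanation.** The only way to make an exit costly for a leaf is to lower $x_1$. The leaf then lowers its own investment, which harms the center far more. If the center exits, the leaves must defend themselves, and in doing so they protect the center.

Approximation also fails in the weighted total effort model of [1], when the self-weights are zero.

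**Proposition 1.** *Fix $N\ge3$, $\alpha\ge1$, and $\sigma\in[0,1)$, and let $g_i=\exp(-\sum_{j\ne i}x_j)+cx_i$. For all sufficiently small $c>0$, no deterministic, weakly $\alpha$-optimal mechanism is $\sigma$-viable.*

*Proof.* Let $c<1$ and $Y=\sum_jx_j$. Then $G\ge c(\exp(-Y)+Y)\ge c$. An outlier $i$ invests zero. The participants can each invest $\ln(1/c)/(N-2)$, so $U(-i)\le W:=Nc(1+\ln(1/c))$.

At $x^{-i}$, every participant $j$ therefore has $\exp(-(Y-x_j))\le\alpha W$. Multiplying these $N-1$ inequalities gives
$$g_i(x^{-i})=\exp(-Y)\le(\alpha W)^{(N-1)/(N-2)}=o(c)\qquad(c\to0).$$
Hence (1) fails for small $c$. ∎

### 4.2 The exact factor on every network

Let $\alpha_\sigma(D)$ be the infimum of the $\alpha\ge1$ for which every regular game on $D$ admits a deterministic, $\alpha$-optimal, $\sigma$-viable mechanism. A user *reaches* another if there is a directed path from the first to the second.

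**Theorem 3.** *For every network $D$ and every $\sigma\in[0,1)$,*
$$\alpha_\sigma(D)=\begin{cases}1&\text{if }D\text{ is acyclic and no user reaches two others,}\\2-\sigma&\text{if }D\text{ is acyclic and some user reaches two others,}\\\infty&\text{if }D\text{ has a directed cycle.}\end{cases}$$
*The finite values are attained by mechanisms that implement the social optimum under full participation.*

A mutual pair is a positive instance in Theorem 1 but has infinite factor here. The reason is that $L$ lets the participants take advantage of the outlier's reaction, and can be far below their cost in an exit equilibrium.

In the constructions here and in Section 5, we specify only the outcomes $x^{-i}$. For every other $S$, including $\mathcal N$, we use a profile attaining $L(S)$. Write
$$B=(1-\sigma)G^*,\qquad L_i=L(-i),\qquad e_i=g_i(z^i),$$
where $z^i\in X_{-i}$ attains $L_i$. Since $G(z^i)\ge G^*$ and $e_i\ge0$,
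$$L_i\ge G^*-e_i\qquad\text{and}\qquad B-e_i\le(1-\sigma)L_i.\tag{4}$$

*Proof of Theorem 3.* We prove the two upper bounds, and then the two lower bounds.

**Upper bound $1$.** In the first case, each user has at most one outgoing arc, and no user has both an incoming and an outgoing arc. Let $x^0$ be a Nash equilibrium. If $i$ has no incoming arc, then $e_i=g_i(x^0)$. Otherwise $i$ affects nobody else, and each $j\to i$ affects only itself and $i$. At $z^i$, each such $j$ thus chooses the unique minimizer $x_j^0$ of its own cost, and again $e_i=g_i(x^0)$. So $\sum_ie_i\ge G^*$, and Lemma 1 applies with $x^{-i}=z^i$.

**Upper bound $2-\sigma$.** Let $D$ be acyclic, and number the users so that arcs go from lower to higher indices. If $\sum_ie_i\ge B$, use $x^{-i}=z^i$. Otherwise, choose $\ell$ minimizing $L_\ell$, and put $z=z^\ell$.

We construct a path of profiles from $z$ to a Nash equilibrium, in stages $k=N,N-1,\dots,1$. During stage $k$:

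- users $j<k$ stay at $z_j$;
- user $k$ moves linearly from $z_k$ to its best response;
- users $j>k$ best-respond, in increasing order of index.

Best responses in a regular game are unique and continuous, so the path is continuous. During stage $k$, the costs of users $j<k$ equal $g_j(z)$, and $g_k\le g_k(z)$ by convexity. At every point $x$ of the path, therefore,
$$\text{each user }j\text{ either best-responds or has }g_j(x)\le g_j(z).\tag{5}$$

Define $\Phi(x)=\sum_j\max\{g_j(x),e_j\}$. Since $g_\ell(z)=e_\ell$, we have
$$\sum_j(g_j(z)-e_j)_+\le\sum_{j\ne\ell}g_j(z)=L_\ell,\tag{6}$$
and so $\Phi(z)<B+L_\ell$. Let $x$ be the first point of the path with $\Phi(x)=B+L_\ell$, or its endpoint if there is no such point. By (4) and the choice of $\ell$, every $i$ satisfies
$$G_{-i}(x)\le\Phi(x)-e_i\le(B-e_i)+L_\ell\le(2-\sigma)L_i.$$

Let $R$ be the set of users who best-respond at $x$. Set $x^{-i}=x$ if $i\in R$ and $g_i(x)>e_i$, and set $x^{-i}=z^i$ otherwise. These outcomes are $(2-\sigma)$-optimal, and their exit costs sum to
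$$\Phi(x)-\sum_{j\notin R}(g_j(x)-e_j)_+.$$
If $\Phi(x)=B+L_\ell$, this is at least $B$ by (5) and (6). Otherwise $R=\mathcal N$, and it is at least $G(x)\ge B$. Lemma 1 supplies the taxes.

**Lower bound $2-\sigma$.** If some user reaches two others, then $D$ contains a fork $2\leftarrow1\to3$ or a path $1\to2\to3$. Put $y=x_1$ for the fork and $y=x_2$ for the path. Given $1\le\alpha<2-\sigma$, choose $r$ with $\alpha-1<r<1-\sigma$. With $M$ large and $w=\max\{0,1-x_1,1-x_2\}$, take
$$g_1=x_1,\qquad g_2=\frac{x_2}M+Mw,\qquad g_3=x_3+M^3\Big(1-\frac rM-y\Big)_+.$$
The unique best responses are $x_1=0$, $x_2=\min\{x_1,1\}$, and $x_3=0$. We have $g_1+g_2\ge1+(M-1)w$, so $G^*\ge1$. The profile $(1,1,0)$ shows that $L_2,L_3\le1+1/M$.

User 1 has exit cost zero. If user 2 exits, then $w=(1-y)_+$, so $M^3(w-r/M)\le g_3\le\alpha(1+1/M)\le3$. Hence $g_2\le r+1/M+3/M^2$.

If user 3 exits and has positive cost, then $w>r/M$, so $g_1+g_2>1+r(1-1/M)$. This exceeds $\alpha(1+1/M)$ for large $M$, so user 3 must have exit cost zero. The total is at most $r+o(1)<1-\sigma$, which gives (2).

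**Lower bound $\infty$.** On a directed cycle of length $k\ge2$, take $M\ge2\alpha k$ and
$$g_i=x_i+\max\{0,\ 1-x_{i-1},\ 1-Mx_i\}+M(1-Mx_{i-1})_+.$$
Then $G^*\ge k$, and the unique best response satisfies $Mx_i=\min\{x_{i-1},1\}$. If every participant invests $1$, the outlier invests $1/M$, and the participants' cost is at most $k$. So $L_i\le k$.

At any $\alpha$-optimal outcome $x^{-i}$, it follows that
$$M(1-x_{i-1})_+=M(1-Mx_i)_+\le g_{i+1}\le\alpha k.$$
In particular, $x_{i-1}\ge1/2\ge1/M$, so the last term of $g_i$ vanishes and $g_i\le(1+\alpha k)/M$. For large $M$, this gives (2). ∎

## 5. Approximate optimality: randomized mechanisms

In the games of Theorem 2, every outcome that is costly for an outlier is ruinous for the participants. A lottery can use such an outcome with small probability. The next theorem determines how much this helps.

**Theorem 4.** *Let $\sigma\in[0,1)$ and*
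$$\alpha^*=1+(1-\sigma)\Big(1-\frac1N\Big).$$

*(a) Every game on every network of $N$ users admits a randomized, $\alpha^*$-optimal, $\sigma$-viable mechanism. It implements the social optimum under full participation, and responds to each single exit by a lottery over at most two profiles.*

*(b) If $N\ge3$ and $1\le\alpha<\alpha^*$, some regular game on the complete network admits no randomized, weakly $\alpha$-optimal, $\sigma$-viable mechanism.*

The threshold is thus the same for the benchmarks $L$ and $U$. Without subsidies, it equals $2-1/N$.

### 5.1 The mechanism

*Proof of (a).* Fix a Nash equilibrium $x^0$, and put $n_i=g_i(x^0)$, $C=G(x^0)$, and $\rho=\alpha^*-1$. When $i$ exits, use $x^0$ with probability $p_i$, and $z^i$ otherwise. Both profiles lie in $X_{-i}$. This outcome is $\alpha^*$-optimal precisely when
$$p_i(C-n_i-L_i)\le\rho L_i.\tag{7}$$
If $n_i\le e_i$, take $p_i=0$. Otherwise take the largest $p_i\in[0,1]$ satisfying (7). With $s_i=n_i-e_i$, the exit cost is $u_i=e_i+p_is_i$. By Lemma 1, it suffices to show that $\sum_iu_i\ge B$.

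Suppose not. Let $T=\{i:s_i>0,\ p_i<1\}$. For $i\in T$, (7) holds with equality, while for $i\notin T$ we have $u_i\ge n_i$. Define
$$s=\sum_{i\in T}s_i,\qquad d=B-\sum_{i\notin T}u_i-\sum_{i\in T}e_i.$$
Our supposition says that
$$d>\sum_{i\in T}p_is_i\ge0.\tag{8}$$
Also $d\le B-C+s\le G^*-C+s$. Hence $0\le C-G^*<s$, and in particular $T$ is nonempty.

For $i\in T$, nonnegativity of costs and (4) give $d\le B-e_i\le(1-\sigma)L_i$. Using equality in (7), and then (4) again,
$$0<\Big(1-\frac1N\Big)d\le\rho L_i=p_i(C-n_i-L_i)\le p_i(C-G^*-s_i)\le p_i(s-s_i).$$
In particular, $s_i<s$. By the Cauchy–Schwarz inequality and $\sum_{i\in T}s_i^2\ge s^2/N$,
$$\sum_{i\in T}p_is_i\ge\Big(1-\frac1N\Big)d\sum_{i\in T}\frac{s_i}{s-s_i}\ge\Big(1-\frac1N\Big)d\,\frac{s^2}{s^2-\sum_{i\in T}s_i^2}\ge d.$$
This contradicts (8). ∎

### 5.2 A matching counter-example

We construct a game in which any harm to an outlier falls almost equally on each of the $N-1$ participants.

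*Proof of (b).* Let $Y=\sum_{j\ge2}x_j$ and $w=\max\{0,1-x_1,1-Y\}$. For large $M$, take
$$g_1=\frac{x_1}M+Mw,\qquad g_j=x_j+M(1-x_1)_++\frac34(1-Y)_+\quad(j\ge2).$$
The best responses are $x_1=\min\{Y,1\}$ and $x_j=0$ for $j\ge2$. Since $Y\ge1-w$, we have $G^*\ge1$.

If user 1 exits, the participants' best response has $Y=1$, because $\frac34(N-1)>1$. Then $x_1=1$, so $U(-1)=1$. If a user $j\ge2$ exits, the participants can set $x_1=Y=1$, so $U(-j)\le1+1/M$.

Put $\theta=(M-1)/(M+1)$. We claim that for every $i$ and every $x\in X_{-i}$,
$$G_{-i}(x)\ge1+(N-1)\,\theta\,\big(g_i(x)-1/M\big).\tag{9}$$
For $i=1$, we have $(1-x_1)_+=(1-Y)_+=w$ and $g_1\le Mw+1/M$. So (9) follows from
$$G_{-1}=Y+(N-1)\big(M+\tfrac34\big)w\ge1+(N-1)Mw.$$
For $i\ge2$, we have $x_i=0$. Thus $g_i$ equals the common risk of users $2,\dots,N$, and $g_i\le(M+1)w$. So (9) follows from
$$G_{-i}\ge Y+Mw+(N-2)g_i\ge1+(M-1)w+(N-2)g_i\ge1+(N-1)\theta g_i.$$

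Taking expectations in (9), every weakly $\alpha$-optimal mechanism satisfies
$$\sum_i\mathbb E\,g_i(x^{-i})\le\frac NM+\frac{N\big(\alpha(1+1/M)-1\big)}{(N-1)\theta}.$$
As $M\to\infty$, the right side tends to $N(\alpha-1)/(N-1)<1-\sigma$. This gives (2). ∎

### 5.3 A note on the scope of these results

The negative results hold even when the designer knows the game, and under every selection among multiple equilibria. They exhibit a bad game on each network concerned, and do not say that all games on it are bad.

The positive results make full participation a Nash equilibrium, though not necessarily the only one. The mechanisms of Theorems 3 and 4 rely on commitment, since after an exit the participants may prefer to abandon the prescribed response. The factor $\alpha$ bounds how far that response falls short of their best attainable outcome.

## 6. Related Work

The closest work is that of Naghizadeh and Liu [1], continued in [2, 3]. The model, the exit equilibrium, and the original impossibility are theirs. They also find positive instances among weighted total effort games, and ask for a characterization of the instances in which all requirements can be met. Theorem 1 answers this question at the level of network topologies. To our knowledge, neither this characterization nor the bounds of Theorems 2–4 were previously known. Khalili, Zhang, and Liu [4] take a different route, by letting users invest in one another's security.

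In economics, Saijo and Yamato [5, 6] prove that voluntary participation fails for broad classes of efficient mechanisms providing a single non-excludable good. Healy [7] studies participation constraints imposed after the allocation is announced. Angulo [8] determines how much of a fixed cost can be financed voluntarily when output is the size of the largest connected group of participants. In those models, all users consume the same good. Here the network determines who benefits from whom.

Several of our ideas have precedents in the study of environmental agreements. With $\sigma=0$, condition (1) is known as potential internal stability [9]. The telescoping sum of Section 3.1 comes from river sharing [10], which has been extended to rivers with several springs and externalities [11]. Reverting to Nash play after a defection underlies the $\gamma$-core of Chander and Tulkens [12]. Finus and Maus [13] show that a coalition can attract more members by departing from its own optimum. Theorem 4 uses the threat of [12] with calibrated probabilities, and shows that no other response to an exit has a better worst-case factor.

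## 7. Conclusion

The conflict between optimality, voluntary participation, and budget balance arises on every network other than disjoint unions of in-trees and mutual pairs. On undirected networks, wherever it arises, deterministic mechanisms cannot escape it in the worst case through any finite approximation or any subsidy fraction $\sigma<1$. A designer who knows the game and can commit to a lottery can escape it, at a worst-case factor of exactly $2-1/N$ for $N\ge3$. It remains open to determine the randomized factor on each individual network, and to extend the positive results to privately known costs.

## Appendix: Proof of Lemma 2

We have $0\le g_j^\delta-g_j\le N\delta$ everywhere, so $G^*_\delta\to G^*$. For $\delta\le1$, all individual and joint best responses lie in one compact box.

Let $b_j(x)=\min_{y\ge0}g_j(y,x_{-j})$. This function is continuous, and $0\le b_j\le g_j(0)$. For $j\notin S$ and $x\in X_S^\delta$,
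$$b_j(x)\le g_j(x)\le g_j^\delta(x)\le b_j(x)+N\delta.\tag{10}$$
Hence any limit of points $x^\delta\in X_S^\delta$, as $\delta\to0$, lies in $X_S$. Profiles of bounded social cost form a bounded set, so the second claim of (a) follows.

*The benchmarks.* If $x^\delta$ is an $S$-equilibrium of the perturbed game, then for every $y_S$,
$$G_S(x^\delta)\le G_S(y_S,x^\delta_{\mathcal N\setminus S})+N^2\delta.$$
These equilibria lie in the compact box, and every limit point is thus an $S$-equilibrium of the original game. This proves (b) for exact mechanisms, and shows that $\limsup U^\delta(S)\le U(S)$.

Next, suppose that user $i$ has unique best responses. Take $z$ attaining $L(-i)$, and replace $z_i$ by the perturbed best response to $z_{-i}$. By (10) and uniqueness, the resulting profile converges to $z$. Therefore $\limsup L^\delta(-i)\le L(-i)$.

*Approximate mechanisms.* Choose $\delta_n\to0$ and permitted outcome distributions $\mu_n$ on $X_S^{\delta_n}$ such that
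$$\mathbb E_{\mu_n}g_i^{\delta_n}\to\limsup_{\delta\to0}\bar e^{\,\delta}(S,i).$$
Outsiders' investments are bounded. For $j\in S$, the expectations $\mathbb E_{\mu_n}h_j(x_j)$ are bounded, and $h_j(y)\to\infty$ as $y\to\infty$. By Markov's inequality, the sequence $(\mu_n)$ is tight. By Prokhorov's theorem, we may assume that it converges weakly to some $\mu$. If each $\mu_n$ is a point mass, so is $\mu$.

Every nonnegative continuous function $\varphi$ satisfies $\mathbb E_\mu\varphi\le\liminf\mathbb E_{\mu_n}\varphi$. Taking $\varphi=g_j-b_j$ for $j\notin S$ and using (10) shows that $\mu$ is supported on $X_S$. Taking $\varphi=G_S$ and using the bounds on the benchmarks shows that $\mu$ is permitted in the original game. Finally, $b_i$ is bounded and continuous, so (10) gives
$$\lim_n\mathbb E_{\mu_n}g_i^{\delta_n}=\mathbb E_\mu b_i=\mathbb E_\mu g_i\le\bar e(S,i).$$
This proves (b). ∎
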